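# On the fluctuations of random sections and projections of convex bodies

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the fluctuations of the Euclidean entropy of random images of a convex body, and of the diameters of its random sections. For bodies with enough symmetries we show that they are smaller, by a logarithmic factor, than concentration of measure suggests. The reason is a new variance inequality for functions of a Gaussian matrix.

Litvak, Milman, Pajor and Tomczak-Jaegermann [LMPT] relate the covering numbers of a body $K\subset\mathbb R^n$ to events such as $K\cap E\subset\beta B_2^n$ and $P_EK\supset\beta P_EB_2^n$, where $E$ is a "random" subspace, and deliberately leave the probabilities unspecified. Much is known about the order of magnitude of the radii involved ([Go], [GLTV], [Mo]). We ask how abruptly such an event sets in as $\dim E$ varies. For the event that $E$ meets a convex cone, the transition takes $O(\sqrt n)$ dimensions [ALMT], and circular cones show that this is optimal. It turns out that a transition can be this slow only if the event is correlated with the length of the projection of one fixed vector.

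Section 2 contains the notation. In Sections 3 and 4 we consider a Lipschitz function $f$ of an $n\times m$ Gaussian matrix such that $\mathbb E\|\nabla f\|_1^2\le1$, where $\|\cdot\|_1$ is the trace norm. We prove (Theorem 4.2) that
$$\operatorname{Var}f\le\frac{C}{\ln(2/I(f))},\qquad I(f)=\max\big\{\|\mathbb E\,\nabla f\,\nabla f^T\|,\ \|\mathbb E\,\nabla f^T\nabla f\|\big\}. \tag{1.1}$$
The order of this bound is optimal. Suppose that $K\subset B_2^n$ has enough symmetries, that is, its orthogonal symmetries act irreducibly. Then (1.1) shows that every entropy number of an $m$-dimensional Gaussian image of $K$ has variance at most $C/\ln(2\min\{m,n\})$. Gaussian concentration gives the bound $1$.

Inequality (1.1) is a matrix counterpart of Talagrand's $L_1$–$L_2$ inequality ([Ta], [CL]), which was applied to normed spaces in [Ti] and [PV]. Talagrand's inequality gains a logarithm when the gradient is sparse. In problems about sections and projections the gradient has small rank, but it need not be sparse, and then that inequality gains nothing. The closest earlier results known to us are Chatterjee's theorem on the Sherrington–Kirkpatrick model [Ch] and Altschuler's theorem on $\ell_q$-margins [Al], which gives a gain for $q>2$. We return to both in Section 4.

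Section 5 treats arbitrary measurable properties of subspaces that are monotone under inclusion. For these we obtain an analogue of the theorems of Kahn, Kalai and Linial [KKL] and of Friedgut and Kalai [FK]; thresholds for subspaces over finite fields were studied in [Ro]. In Section 6 we deduce that a monotone property invariant under an irreducible group has a transition of width $O(\sqrt{n/\ln n})$. This covers diameters of sections, and covering numbers and inradii of projections, for all bodies with enough symmetries. An example shows that the width cannot be reduced in this class. We do not determine the location of the transition.

## 2 Notation and preliminaries

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $B_2^n$ for the Euclidean unit ball and $P_E$ for the orthogonal projection onto $E$. For a bounded set $K$, let $R(K)=\sup_{x\in K}|x|$, and let $N(K,\varepsilon B_2^n)$ be the least number of balls of radius $\varepsilon$ covering $K$. The entropy number $e_k(K)$ is the infimum of those $\varepsilon$ for which this number is at most $2^{k-1}$.

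A subgroup of $O(n)$ is *irreducible* if it has no invariant subspace other than $\{0\}$ and $\mathbb R^n$. A symmetric matrix commuting with such a group is scalar. The unit ball of a space with a $1$-symmetric basis is an example of a body with enough symmetries.

For a matrix $M$, let $\|M\|_q$ be the Schatten norm, $|M|=\|M\|_2$ and $\|M\|=\|M\|_\infty$. Inequalities between symmetric matrices are meant in the sense of quadratic forms. For $r\ge1$ we use the norm
$$\nu_r(M)=\sup\{\langle M,V\rangle:\ |V|\le1,\ \|V\|\le r^{-1/2}\}=\inf_{M=M'+M''}\big(r^{-1/2}\|M'\|_1+|M''|\big).$$
Deleting the singular values of $M'$ that do not exceed $\|M'\|_1/r$ shows that $M$ is within Hilbert–Schmidt distance $\nu_r(M)$ of a matrix of rank at most $r$. The best such approximation is a truncated singular value decomposition of $M$. Hence, for $q\ge2$,
$$\langle M,V\rangle\le r^{1/2-1/q}|M|\,\|V\|_q+\nu_r(M)|V|. \tag{2.1}$$

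Unless stated otherwise, integrals on $\mathbb R^{n\times m}$ refer to the standard Gaussian measure. The following facts are standard ([J], [Nu]). Let $f^{[d]}$ be the component of $f$ of Hermite degree $d$, and let $\partial_{ij}^*=x_{ij}-\partial_{ij}$ be the adjoint of $\partial_{ij}$. Then $\mathbb E|\nabla f|^2=\sum_d d\|f^{[d]}\|_{L_2}^2$. The operator
$$T_\rho f(X)=\mathbb E'f\big(\rho X+\sqrt{1-\rho^2}\,X'\big)=\sum_d\rho^df^{[d]}(X)$$
satisfies
$$\nabla T_\rho f=\rho T_\rho\nabla f,\qquad \nabla T_\rho f(X)=\frac{\rho}{\sqrt{1-\rho^2}}\,\mathbb E'\big[X'f\big(\rho X+\sqrt{1-\rho^2}\,X'\big)\big]. \tag{2.2}$$
A polynomial $\phi$ of degree at most $\Delta$ in independent $N(0,v)$ variables satisfies
$$\mathbb E|\nabla\phi|^2\le\frac\Delta v\,\mathbb E|\phi|^2,\qquad \mathbb E|\phi|^4\le9^\Delta\big(\mathbb E|\phi|^2\big)^2. \tag{2.3}$$
This also holds when $\phi$ takes values in a Euclidean space.

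Finally, let $W$ be a polynomial vector field in such variables $Y$, with Jacobian $DW$, and put $W^\star=\langle W,Y\rangle/v-\operatorname{div}W$. Then
$$\mathbb E\langle W,\nabla\phi\rangle=\mathbb E\,\phi W^\star,\qquad \mathbb E(W^\star)^2=\frac1v\,\mathbb E|W|^2+\mathbb E\operatorname{tr}\big((DW)^2\big). \tag{2.4}$$

## 3 Polynomials with gradients of small rank

The next theorem says that if the gradient of a polynomial of low degree is close to a matrix of small rank, then the quantity $I$ from (1.1) cannot be very small.

**Theorem 3.1** *Let $0<\theta\le1/20$, $1\le\Delta\le\theta^{-2}$ and $r=e^{1/\theta}$. Let $u$ be a polynomial on $\mathbb R^{n\times m}$ of degree at most $\Delta$ with $\mathbb E|\nabla u|^2\le1$. Put*
$$\xi=I(u)^\theta+\mathbb E\,\nu_r(\nabla u)^2+1/r.$$
*Then*
$$\mathbb E|\nabla u|^2\le\theta^{-C_0}e^{C_0\theta\Delta}\,\xi^{1/5},$$
*where $C_0\ge1$ is an absolute constant.*

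**Remark.** No such statement holds for matrix fields that are not gradients. The quadratic field $M(X)=(Xe_1)(X^Te_1)^T/\sqrt{nm}$ has rank one and $\mathbb E|M|^2\ge1$. Yet $\|\mathbb EMM^T\|\le C/n$ and $\|\mathbb EM^TM\|\le C/m$.

We shall reveal the Gaussian matrix along a Brownian path and follow a spectral potential. These two devices are borrowed from stochastic localization [E] and from the pathwise analysis of Boolean functions [EG]. The new point is to use the symmetry of the Hessian to control the transfer of mass from small eigenvalues to large ones. This requires two inequalities of Bessel type.

**Lemma 3.2** *Let $Y$ be an $n\times m$ matrix with independent $N(0,v)$ entries. Let $M=\nabla w(Y)$, where $w$ is a polynomial of degree at most $\Delta$. Assume that $\mathbb EMM^T\le\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with all $\lambda_i>0$. For a polynomial $\phi$ and $i,j\le n$ put*
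$$\mathcal J_{ij}\phi=\mathbb E\sum_{p\le m}M_{ip}\,\partial_{jp}\phi.$$
*Then*
$$\sum_i\frac{(\mathcal J_{ij}\phi)^2}{\lambda_i}\le\mathbb E\sum_p(\partial_{jp}\phi)^2\quad\text{for every }j, \tag{3.1}$$
$$\sum_{i,j}\frac{(\mathcal J_{ij}\phi)^2}{\lambda_i+\Delta\lambda_j}\le\frac1v\,\mathbb E\phi^2. \tag{3.2}$$

**Proof:** The rows of $M$, divided by $\sqrt{\lambda_i}$, have Gram matrix at most the identity in $L_2(\mathbb R^m)$. This gives (3.1).

For an $n\times n$ matrix $U$ let $W=U^TM$. By (2.4),
$$\sum_{i,j}U_{ij}\mathcal J_{ij}\phi=\mathbb E\,\phi W^\star.$$
Let $H$ be the Hessian of $w$ and $\tilde U=U\otimes\mathrm{Id}_m$, so that $DW=\tilde U^TH$. Since $H$ is symmetric,
$$\operatorname{tr}\big((\tilde U^TH)^2\big)=\operatorname{tr}\big((\tilde UH)^2\big)\le|\tilde UH|^2=|D(UM)|^2.$$
Now (2.3) and (2.4) give
$$v\,\mathbb E(W^\star)^2\le\mathbb E|U^TM|^2+\Delta\,\mathbb E|UM|^2\le\sum_{i,j}U_{ij}^2(\lambda_i+\Delta\lambda_j).$$
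The Cauchy–Schwarz inequality and the choice $U_{ij}=\mathcal J_{ij}\phi/(\lambda_i+\Delta\lambda_j)$ yield (3.2). $\square$

**Proof of Theorem 3.1:** We may assume that $\xi\le1$.

*Step 1. The potential.* Let $(G_t)_{t\le1}$ be a standard Brownian motion in $\mathbb R^{n\times m}$, and let $\mathbb E_t$ denote conditioning on its path up to time $t$. Put
$$u_s(X)=\mathbb Eu(X+G_1-G_s),\qquad M_s=\nabla u_s(G_s)=\mathbb E_s\nabla u(G_1).$$
Fix $0<\iota\le1$, which will tend to $0$. For $t<s$ define
$$\Lambda=\mathbb E_tM_sM_s^T+\iota\,\mathrm{Id},\qquad \Lambda'=\mathbb E_tM_s^TM_s+\iota\,\mathrm{Id},$$
$$\Psi(t,s)=\mathbb E\big(\operatorname{tr}\Lambda^{1+\theta}+\operatorname{tr}\Lambda'^{\,1+\theta}\big).$$
These matrices are polynomials in $(t,s,G_t)$ and are bounded below by $\iota\,\mathrm{Id}$, which justifies the differentiations below. We only consider $s\le1-\theta$ and $v:=s-t\ge\theta$.

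Condition on the path up to time $t$. Choose orthonormal bases of $\mathbb R^n$ and $\mathbb R^m$ in which $\Lambda=\operatorname{diag}(\lambda_i)$ and $\Lambda'=\operatorname{diag}(\mu_l)$. Lemma 3.2 applies to $M=M_s$, regarded as a function of $G_s-G_t$. Let $J_{ij}$ be the $n\times m$ matrix with entries
$$J_{ij}^{kl}=\mathbb E_t\sum_pM_{ip}\,\partial_{kl}M_{jp}=\mathcal J_{ij}M_{kl}.$$
The second equality holds because $M$ is a gradient. Set
$$\omega_{ij}=\frac{\lambda_i^\theta-\lambda_j^\theta}{\lambda_i-\lambda_j},\qquad \Sigma=\sum_{i,j}\omega_{ij}|J_{ij}|^2,\qquad \mathcal D=\sum_{j,p}\lambda_j^\theta\,\mathbb E_t|\nabla M_{jp}|^2,$$
where $\omega_{ij}=\theta\lambda_i^{\theta-1}$ if $\lambda_i=\lambda_j$. Define $\Sigma'$ and $\mathcal D'$ in the same way, exchanging rows and columns.

For fixed $s$, the matrix $\Lambda$ is a martingale in $t$, and its $(i,j)$ entry has diffusion coefficient $J_{ij}+J_{ji}$. The second derivative of $\operatorname{tr}\Lambda^{1+\theta}$ in a symmetric direction $S$ equals $(1+\theta)\sum\omega_{ij}S_{ij}^2$. Thus Itô's formula gives
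$$0\le\partial_t\Psi\le2(1+\theta)\,\mathbb E(\Sigma+\Sigma'),\qquad \partial_s\Psi=(1+\theta)\,\mathbb E(\mathcal D+\mathcal D'). \tag{3.3}$$

*Step 2. Splitting $\Sigma$.* Concavity of $x^\theta$ gives
$$\lambda_i\omega_{ij}\le\theta\lambda_j^\theta+(\lambda_i^\theta-\lambda_j^\theta)_+\le(\theta+v^{-\theta}-1)\lambda_j^\theta+\lambda_i^\theta(1-x^\theta)_+,\qquad x=\frac{\lambda_j}{v\lambda_i}.$$
We have $\theta+v^{-\theta}-1\le2\theta/\sqrt v$. Also $x(1-x^\theta)_+\le\theta$, so that $(1-x^\theta)_+(1+\Delta vx)\le1+\theta\Delta v$. Therefore
$$\omega_{ij}\le\frac{2\theta}{\sqrt v}\,\frac{\lambda_j^\theta}{\lambda_i}+(1+\theta\Delta v)\,\frac{\lambda_i^\theta}{\lambda_i+\Delta\lambda_j}. \tag{3.4}$$
By (3.1) and the symmetry of the Hessian, the first term contributes at most $2\theta\mathcal D/\sqrt v$ to $\Sigma$.

For the second term put $\eta=r^{-4}$, so that $\eta^{-\theta}=e^4$. For all $i,k,l$,
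$$\lambda_i^\theta\le e^4(\lambda_k^\theta+\mu_l^\theta)+\int_0^{\|\Lambda\|}\mathbf 1\{\lambda_i>a,\ \lambda_k\le\eta a,\ \mu_l\le\eta a\}\,d(a^\theta).$$
Insert this into (3.4) and apply (3.2) to each $\phi=M_{kl}$. We obtain
$$\Sigma\le\frac{2\theta}{\sqrt v}\mathcal D+(1+\theta\Delta v)\Big(\frac{e^4}{v}\big(\operatorname{tr}\Lambda^{1+\theta}+\operatorname{tr}\Lambda'^{\,1+\theta}\big)+\|\Lambda\|^\theta\sup_{a>0}\mathcal R(a)\Big), \tag{3.5}$$
where
$$\mathcal R(a)=\sum_{i:\,\lambda_i>a}\ \sum_j\frac{|QJ_{ij}Q'|^2}{\lambda_i}.$$
Here $Q$ and $Q'$ are the spectral projections of $\Lambda$ and $\Lambda'$ for the interval $[0,\eta a]$.

*Step 3. The remainder.* Put $\Xi=\mathbb E_t|M_1|^2$ and $\Upsilon=\mathbb E_t\nu_r(M_1)^2$. We claim that for every $a>0$
$$\mathcal R:=\mathcal R(a)\le4\theta^{-2}(\Xi/r+\Upsilon). \tag{3.6}$$
Let $U_{ij}=QJ_{ij}Q'/\lambda_i$ if $\lambda_i>a$, and $U_{ij}=0$ otherwise. Define $n\times m$ matrices
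$$W_{jp}=\sum_iM_{ip}U_{ij},\qquad Z=\frac{G_1-G_s}{\sqrt{1-s}},\qquad V=\sum_{j,p}Z_{jp}W_{jp}.$$
Gaussian integration by parts gives $\partial_{jp}M=(1-s)^{-1/2}\mathbb E_s[Z_{jp}M_1]$. Consequently
$$\mathcal R=\sum_{i,j}\langle U_{ij},J_{ij}\rangle=\frac{\mathbb E_t\langle M_1,V\rangle}{\sqrt{1-s}},\qquad \mathbb E_t|V|^2\le\sum_{i,j}\lambda_i|U_{ij}|^2=\mathcal R. \tag{3.7}$$

We show that $V$ has small singular values. For a unit vector $x\in\mathbb R^n$ put $\phi_l=(M^TQx)_l$. By (3.1) and (2.3),
$$\sum_{i,j}|U_{ij}^Tx|^2\le\frac1a\sum_{l,i,j}\frac{(\mathcal J_{ij}\phi_l)^2}{\lambda_i}\le\frac{\Delta}{av}\,\mathbb E_t|M^TQx|^2\le\frac{\Delta\eta}{v}.$$
The same argument, applied to the coordinates of $MQ'y$, bounds $\sum|U_{ij}y|^2$ for unit $y\in\mathbb R^m$. Write $\alpha=(j,p)$. By the Cauchy–Schwarz inequality, both $\sum W_\alpha W_\alpha^T$ and $\sum W_\alpha^TW_\alpha$ have norm at most
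$$\sigma^2:=|M|^2\Delta\eta/v.$$
Given the path up to time $s$, the matrix $V$ is Gaussian, so
$$\mathbb E_s\|V\|_4^4=\Big|\sum_\alpha W_\alpha W_\alpha^T\Big|^2+\Big|\sum_\alpha W_\alpha^TW_\alpha\Big|^2+\sum_{\alpha,\beta}\operatorname{tr}\big((W_\alpha W_\beta^T)^2\big).$$
The third term is at most $\sum|W_\alpha W_\beta^T|^2$, which equals the second. Hence $\mathbb E_s\|V\|_4^4\le3\sigma^2\,\mathbb E_s|V|^2$, and therefore
$$\mathbb E_t\|V\|_4^2\le(3\,\Xi\,\mathcal R\,\Delta\eta/v)^{1/2}.$$
Apply (2.1) with $q=4$ in (3.7). Since $1-s\ge\theta$,
$$\sqrt\theta\,\mathcal R\le\Xi^{3/4}(3r\Delta\eta/v)^{1/4}\,\mathcal R^{1/4}+(\Upsilon\mathcal R)^{1/2}.$$
One of the two terms on the right is at least half of the left side. As $r\Delta\eta/v\le(\theta r)^{-3}$, this proves (3.6).

*Step 4. Integration.* The variable $Y=\Xi/r+\Upsilon$ satisfies $Y\le2\Xi$ and $\mathbb EY\le\xi$. Moreover $\|\Lambda\|\le1+\Xi$, and $\mathbb E\,\Xi^2\le9^\Delta$ by (2.3). Hölder's inequality gives
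$$\mathbb E\|\Lambda\|^\theta Y\le(\mathbb EY)^{1-\theta}\big(\mathbb E(1+\Xi)Y\big)^\theta\le2\cdot9^{\theta\Delta}\sqrt\xi.$$
All these estimates apply equally to $\Sigma'$. Combining (3.3), (3.5) and (3.6), we get
$$\partial_t\Psi\le\frac{4\theta}{\sqrt v}\,\partial_s\Psi+C\Big(\frac1v+\theta\Delta\Big)\Psi+C\theta^{-3}9^{\theta\Delta}\sqrt\xi. \tag{3.8}$$

Let $v$ decrease from $1-\theta$ to $\theta$ along the curve
$$s=1-\theta-8\theta\big(\sqrt{1-\theta}-\sqrt v\big),\qquad t=s-v.$$
The curve starts at $t=0$ and ends at some $t_*\ge1-10\theta$. With respect to $-v$ we have $\dot s=-4\theta/\sqrt v$ and $0\le\dot t\le1$. So the derivative of $\Psi$ along the curve is bounded by the last two terms of (3.8).

As $\iota\to0$, the initial value of $\Psi$ tends to a number not exceeding $2I(u)^\theta$. At the end of the curve $\Lambda\ge M_{t_*}M_{t_*}^T$. Gronwall's inequality therefore yields, for $q=2+2\theta$,
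$$\mathbb E\|M_{t_*}\|_q^q\le\theta^{-C}e^{C\theta\Delta}\sqrt\xi.$$
Since $r^{1/2-1/q}\le\sqrt e$, another application of (2.1) gives
$$\mathbb E|M_{t_*}|^2=\mathbb E\langle M_1,M_{t_*}\rangle\le\sqrt e\,\big(\mathbb E\|M_{t_*}\|_q^q\big)^{1/q}+\sqrt\xi\le\theta^{-C}e^{C\theta\Delta}\xi^{1/5}.$$
Finally,
$$\mathbb E|M_{t_*}|^2=\sum_{d\le\Delta}d\,t_*^{d-1}\|u^{[d]}\|_{L_2}^2\ge e^{-20\theta\Delta}\,\mathbb E|\nabla u|^2,$$
and the theorem follows. $\square$

## 4 Improving the Poincaré inequality

Smoothing and truncation extend Theorem 3.1 to general functions. The result is a noise sensitivity statement in the spirit of [BKS].

**Theorem 4.1** *There are absolute constants $c_0,\theta_0\in(0,1)$ with the following property. Let $0<\theta\le\theta_0$ and $r=e^{1/\theta}$. Let $f$ be a Lipschitz function on $\mathbb R^{n\times m}$ such that*
$$\mathbb E|\nabla f|^2\le1,\qquad \mathbb E\,\nu_r(\nabla f)^2\le r^{-1/4},\qquad I(f)\le e^{-1/\theta^2}.$$
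*Then*
$$\sum_{1\le d\le c_0/\theta^2}\|f^{[d]}\|_{L_2}^2\le r^{-1/100}.$$

**Proof:** Let $\rho=e^{-5C_0\theta}$, $\Delta=1/(40C_0\theta^2)$ and
$$u=\sum_{d\le\Delta}\rho^df^{[d]}.$$
The field $\nabla u$ is obtained from $\nabla f$ by applying the same $L_2$-contraction to every entry. So $\mathbb E|\nabla u|^2\le1$ and $I(u)\le I(f)$.

The $L_2$-distance from $\nabla u$ to $\rho T_\rho\nabla f$ is at most $\rho^\Delta=r^{-1/8}$. Since $\nu_r$ is a norm and $\nu_r\le|\cdot|$, Jensen's inequality gives $\mathbb E\,\nu_r(\nabla u)^2\le4r^{-1/4}$. Thus $\xi\le6r^{-1/4}$ in Theorem 3.1, and for small $\theta$
$$\operatorname{Var}u\le\mathbb E|\nabla u|^2\le2\theta^{-C_0}r^{1/40}r^{-1/20}\le r^{-1/50}.$$
Take $c_0=1/(1000C_0)$. For $d\le c_0/\theta^2$ we have $d\le\Delta$ and $\rho^{-2d}\le r^{1/100}$, which proves the claim. $\square$

**Theorem 4.2** *Let $f$ be a Lipschitz function on $\mathbb R^{n\times m}$ with $\mathbb E\|\nabla f\|_1^2\le1$. Then*
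$$\operatorname{Var}f\le\frac{C}{\ln(2/I(f))}.$$

**Proof:** By the Poincaré inequality $\operatorname{Var}f\le1$, so we may assume that $I(f)=e^{-1/\theta^2}$ with $0<\theta\le\theta_0$. Since $\nu_r\le r^{-1/2}\|\cdot\|_1$, Theorem 4.1 applies. The degrees above $c_0/\theta^2$ contribute at most $(\theta^2/c_0)\,\mathbb E|\nabla f|^2$ to the variance. Hence
$$\operatorname{Var}f\le e^{-1/(100\theta)}+\theta^2/c_0\le C\theta^2.\qquad\square$$

**Corollary 4.3** *Let $f$ be $1$-Lipschitz on $\mathbb R^{n\times m}$ with respect to the operator norm. Assume that $f(UXV^T)=f(X)$ for all $(U,V)$ in a subgroup of $O(n)\times O(m)$ whose two projections are irreducible. Then*
$$\operatorname{Var}f\le\frac{C}{\ln(2\min\{m,n\})}.$$
*In particular, if $K\subset\mathbb R^n$ is a convex body with enough symmetries and $G$ is an $n\times m$ standard Gaussian matrix, then for every $k$*
$$\operatorname{Var}\,e_k(G^TK)\le\frac{C\,R(K)^2}{\ln(2\min\{m,n\})}.$$

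**Proof:** We have $\|\nabla f\|_1\le1$ almost everywhere. The two matrices in the definition of $I(f)$ have trace at most $1$ and commute with irreducible groups. Thus $I(f)\le1/\min\{m,n\}$.

For the last assertion, the Hausdorff distance between $X^TK$ and $Y^TK$ is at most $R(K)\|X-Y\|$. The functional $e_k$ is rotation invariant and $1$-Lipschitz for this distance. $\square$

**Remarks.** 1. The maximum of the numbers $|G_{ij}|$, $i,j\le n$, has variance of order $1/\ln n$. So the logarithm in Theorem 4.2 and in the first part of the corollary is optimal.

2. The same proof covers the diameter, the inradius and the Kolmogorov widths of $G^TK$. It also covers the Euclidean distance from $G^TK$ to any fixed set invariant under an irreducible group. This is the case $q=2$ of the margin studied in [Al], under different symmetry assumptions.

3. Let $H_n=n^{-1/2}\max_{x\in\{-1,1\}^n}\langle Gx,x\rangle$ be the ground state energy of the Sherrington–Kirkpatrick model. The corollary gives $\operatorname{Var}H_n\le Cn/\ln(2n)$. Chatterjee [Ch] proved a bound of this order for the free energy at a fixed positive temperature. For the ground state, the bound $o(n)$ was obtained in [CHL] from the Parisi formula.

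## 5 Monotone properties of subspaces

A family $\mathcal A$ of subspaces of $\mathbb R^n$ is *increasing* if $E\in\mathcal A$ and $E\subset F$ imply $F\in\mathcal A$. All families are assumed to be measurable in each Grassmannian. Let $p_m$ be the probability that a uniformly distributed $m$-dimensional subspace $E$ belongs to $\mathcal A$. When $0<p_m<1$, put
$$\chi_m=\frac n{\sqrt m}\max_{|x|=1}\Big(\mathbb E\big[|P_Ex|^2\mid E\in\mathcal A\big]-\mathbb E\big[|P_Ex|^2\mid E\notin\mathcal A\big]\Big).$$
Averaging over $x$ shows that $\chi_m\ge0$. For $m\le n/2$ the standard deviation of $|P_Ex|^2$ is of order $\sqrt m/n$, which explains the normalization.

**Theorem 5.1** *Let $\mathcal A$ be increasing, $1\le m\le n$ and $0<p_m<1$. Then*
$$p_m-p_{m-1}\ge c\,p_m(1-p_m)\sqrt{\frac1m\,\ln\Big(2+\frac1{\chi_m+1/m}\Big)}.$$

We realize $E$ as the span of the columns of an $n\times m$ Gaussian matrix $(X,h)$, where $h$ is the last column. Functions of $E$ are then invariant under multiplication by $O(m)$ on the right. The next lemma describes how an invariant function depends on one column. In the two lemmas below, all norms are those of $L_2$.

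**Lemma 5.2** *Let $g=g^{[d]}$, $d\ge1$, be right $O(m)$-invariant. Write $g=\sum_{i\ge0}g_i$, where $g_i$ has Hermite degree $2i$ in $h$. Then*
$$\|g_i\|^2\le(d/m)^i\|g\|^2\qquad\text{and}\qquad\|g-g_0\|^2\ge\tfrac15\min\{1,d/m\}\,\|g\|^2.$$

**Proof:** Odd degrees do not occur, since $g$ is even in $h$. For $a,b\le m$ put $E_{ab}=\sum_k\partial^*_{ka}\partial_{kb}$. Then $E_{ab}^*=E_{ba}$, the operator $E_{aa}$ counts the degree in column $a$, and
$$[E_{am},E_{ma}]=E_{aa}-E_{mm}.$$
For $a<m$ the operator $E_{am}-E_{ma}$ generates rotations of two columns, so it annihilates $g$. Comparing degrees in $h$, we find $E_{am}g_{i+1}=E_{ma}g_i$.

Let $S_i=\sum_{a<m}\|E_{ma}g_i\|^2$ and $S_{-1}=0$. The commutation relation gives
$$S_i=S_{i-1}+(d-2im)\|g_i\|^2.$$
The gradient in $h$ has norm $\sqrt{2i+1}$ on functions of degree $2i+1$ in $h$. Passing to its adjoint, we get
$$S_i\le(2i+1)\sum_{a<m}\sum_k\|\partial_{ka}g_i\|^2\le(2i+1)d\,\|g_i\|^2.$$
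If $d\le m$, it follows that
$$(2i+1)m\|g_{i+1}\|^2\le S_i-S_{i+1}\le(2i+1)d\,\|g_i\|^2.$$
This proves the first estimate, which is trivial for $d>m$. The second follows from
$$d\|g_0\|^2=S_0=S_1+(2m-d)\|g_1\|^2\le2(m+d)\|g_1\|^2.\qquad\square$$

From now on $g(X,h)$ is the indicator of the event $\operatorname{span}(X,h)\in\mathcal A$, and $f(X)$ is the indicator of $\operatorname{span}X\in\mathcal A$. Put $F=\mathbb E_hg$ and $\delta=p_m-p_{m-1}$. Since $f\le g$,
$$\mathbb E(g-F)^2\le\mathbb E(g-f)^2=\delta. \tag{5.1}$$
The next lemma uses the rotation argument of Kindler and O'Donnell [KO].

**Lemma 5.3** *For $1\le D\le m$ one has $\sum_{d\ge D}\|g^{[d]}\|^2\le30\,\delta\sqrt{m/D}$.*

**Proof:** Let $G,G'$ be independent Gaussian matrices. As $g$ is an indicator,
$$S(\alpha):=\mathbb E\,|g(G)-g(G\cos\alpha+G'\sin\alpha)|=2\sum_d(1-\cos^d\alpha)\|g^{[d]}\|^2.$$
By Lemma 5.2 and (5.1), $S(\alpha)\le10\delta$ for $0\le\alpha\le m^{-1/2}$. The triangle inequality shows that $S$ is subadditive, so $S(D^{-1/2})\le20\,\delta\sqrt{m/D}$. It remains to note that $\cos^d(D^{-1/2})\le e^{-1/2}$ for $d\ge D$. $\square$

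**Proof of Theorem 5.1:** Write $q=p_m(1-p_m)$ and $\chi=\chi_m$, and define $L$ by $e^{-L}=\chi+1/m$. Lemma 5.3 with $D=1$ allows us to assume that $L$ exceeds a large absolute constant. Then $m$ is large too, since $L\le\ln m$. We may also assume that
$$\delta\le q\sqrt{L/m}. \tag{5.2}$$
Put $\theta=5/\sqrt L$, $r=e^{1/\theta}$ and $D=c_0/\theta^2$. By Lemma 5.3 it suffices to show that
$$\sum_{1\le d\le D}\|g^{[d]}\|_{L_2}^2\le q/2. \tag{5.3}$$

Apply Hölder's inequality and the second bound in (2.3) to whichever of $g$, $1-g$ has the smaller mean. This bounds the left side of (5.3) by $3^D(2q)^{3/2}$, which is enough if $q\le m^{-1/4}$. So assume that $q>m^{-1/4}$.

Let $\rho=\sqrt{1-1/L}$ and $w=T_{\rho^2}F$. By (2.2) and the Hermite expansion,
$$|\nabla w|\le\sqrt L\quad\text{everywhere},\qquad \mathbb E|\nabla w|^2\le Lq. \tag{5.4}$$
We shall check that $w/\sqrt{Lq}$ satisfies the hypotheses of Theorem 4.1.

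*Step 1. Consequences of monotonicity.* Let $u=T_\rho g$, and let $u_i$ be its component of degree $2i$ in $h$. Put
$$A(X)=\mathbb E_h\big[u(X,h)(hh^T-\mathrm{Id})\big].$$
The inequality $g\ge f$ gives
$$0\le u-T_\rho f=T_\rho(F-f)+\tfrac12\big(\langle Ah,h\rangle-\operatorname{tr}A\big)+\sum_{i\ge2}u_i. \tag{5.5}$$
Let $b=m^{1/10}$. For fixed $X$ we integrate (5.5) in $h$ against two kinds of Gaussian laws:

[i] $N(0,\mathrm{Id}-B)$, where $B$ is symmetric, $\|B\|\le1/2$ and $|B|\le b$;

[ii] $N(y,\mathrm{Id})$, where $|y|^2=b$.

Let $\phi$ be the density of such a law with respect to the standard one. In case [i],
$$\sum_it^i\|\phi^{[2i]}\|_{L_2}^2=\det(\mathrm{Id}-tB^2)^{-1/2},$$
and the coefficients of this series are dominated by those of $(1-t|B|^2)^{-1}$. In case [ii], $\|\phi^{[j]}\|_{L_2}^2=b^j/j!$. In both cases
$$\|\phi^{[2i]}\|_{L_2}\le b^i,\qquad \|\phi\|_{L_2}\le e^{b^2}.$$

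Let $\mathcal E(X)$ be the supremum of $|\mathbb E_h\,\phi\sum_{i\ge2}u_i|$ over all these $\phi$. We decompose $g$ according to the total degree $d$. For $d\le m/(4b^2)$ we use Lemma 5.2, and for larger $d$ we use the bound on $\|\phi\|_{L_2}$. This gives
$$\begin{aligned}\mathbb E\,\mathcal E&\le\sum_{d\le m/(4b^2)}\rho^d\sum_{i\ge2}\Big(\frac{b^2d}{m}\Big)^{i/2}+e^{b^2}\sum_{d>m/(4b^2)}\rho^d\\&\le\frac{8L^2b^2}{m}+2L\exp\Big(b^2-\frac{m}{8Lb^2}\Big)\le m^{-3/4}.\end{aligned}$$
Hence, by (5.2), the nonnegative function $z=T_\rho(F-f)+\mathcal E$ satisfies
$$\mathbb Ez\le2q\sqrt{L/m}. \tag{5.6}$$

Integration of (5.5) yields $\langle A,B\rangle\le2z$ in case [i] and $\langle Ay,y\rangle\ge-2z$ in case [ii]. By scaling and symmetrization, for every $X$ and every $n\times n$ matrix $B$,
$$\langle A,B\rangle\le4z\max\{\|B\|,\,|B|/b\},\qquad -\frac{2z}{b}\,\mathrm{Id}\le A\le4z\,\mathrm{Id}. \tag{5.7}$$

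*Step 2. From $A$ to the gradient.* Let $x_a$, $a<m$, be the columns of $X$. Invariance of $u$ gives $\langle h,\nabla_{x_a}u\rangle=\langle x_a,\nabla_hu\rangle$. Multiplying by $h_k$ and integrating in $h$, we obtain
$$\partial_{ka}T_\rho F=\sum_l\partial^*_{la}A_{kl}.$$
Let $V(X)$ be a bounded measurable field of $n\times(m-1)$ matrices. The last identity and (2.2) give
$$\mathbb E\langle\nabla w,V\rangle=\rho\,\mathbb E\langle\nabla T_\rho F,T_\rho V\rangle=\mathbb E\langle A,B\rangle, \tag{5.8}$$
where
$$B(X)=\rho^2\sqrt L\;\mathbb E'\big[V\big(\rho X+\sqrt{1-\rho^2}\,X'\big)X'^T\big].$$
Testing $B$ against rank one matrices, and then against arbitrary matrices, shows that
$$\|B\|\le\sqrt{Lm}\,\sup\|V\|,\qquad |B|\le\sqrt{Lm}\,\sup|V|. \tag{5.9}$$

*Step 3. The hypotheses of Theorem 4.1.* First choose $V$ attaining the supremum in the definition of $\nu_r(\nabla w)$. Since $r\le b^2$, estimates (5.6)–(5.9) give $\mathbb E\,\nu_r(\nabla w)\le8Lq/\sqrt r$. By (5.4),
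$$\frac{\mathbb E\,\nu_r(\nabla w)^2}{Lq}\le8\sqrt{L/r}\le r^{-1/4}.$$

Next fix a unit vector $x\in\mathbb R^n$ and take $V=xy(X)^T$ with $|y|\le1$. Then $B=xy'(X)^T$ with $|y'|\le\sqrt{Lm}$. Choosing $y$ optimally in (5.8), we get
$$\mathbb E|\nabla w^Tx|\le\sqrt{Lm}\;\mathbb E|Ax|.$$
By (5.7), the matrix $A+(2z/b)\mathrm{Id}$ is positive semidefinite and has norm at most $6z$. Therefore
$$|Ax|\le\big(6z(\langle Ax,x\rangle+2z/b)\big)^{1/2}+2z/b.$$
The conditional expectation of $hh^T$, given $E=\operatorname{span}(X,h)$, equals $(n/m)P_E$. Hence
$$\mathbb E\langle Ax,x\rangle=\rho^2\,\frac nm\operatorname{Cov}\big(g,|P_Ex|^2\big)\le\frac{\chi q}{\sqrt m}.$$
The last three displays, together with (5.4), (5.6) and the Cauchy–Schwarz inequality, give
$$\frac{\mathbb E|\nabla w^Tx|^2}{Lq}\le C\sqrt{L(\chi+1/b)}\le C\sqrt L\,e^{-L/20}\le e^{-L/25}.$$

The matrix $\mathbb E\nabla w^T\nabla w$ is scalar by $O(m-1)$-invariance, so its norm is at most $Lq/(m-1)$. Thus $I(w/\sqrt{Lq})\le e^{-L/25}=e^{-1/\theta^2}$, and Theorem 4.1 applies.

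For $d\le D$ we have $F^{[d]}=\rho^{-2d}w^{[d]}$ and $\rho^{-2d}\le C$. Using (5.1) and (5.2), we conclude that
$$\sum_{1\le d\le D}\|g^{[d]}\|_{L_2}^2\le CLq\,e^{-\sqrt L/500}+q\sqrt{L/m}\le q/2.$$
This is (5.3). $\square$

**Remark.** Suppose that $p_m-p_{m-1}\le T\,p_m(1-p_m)/\sqrt m$ with $T\ge1$. The theorem then gives $\chi_m\ge e^{-CT^2}-1/m$. In this sense a transition of width $\sqrt m$ requires a distinguished direction in $\mathbb R^n$.

## 6 Diameters of sections and covering numbers of projections

Irreducibility rules out a distinguished direction.

**Theorem 6.1** *Let $\mathcal A$ be an increasing family of subspaces of $\mathbb R^n$ that contains $\mathbb R^n$ but not $\{0\}$. Assume that $\mathcal A$ is invariant under an irreducible subgroup of $O(n)$. Let $m_0$ be the least $m$ with $p_m\ge1/2$. Then for every integer $t\ge1$, each of the numbers $p_{m_0-t-1}$ and $1-p_{m_0+t}$, whenever it is defined, is at most*
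$$\exp\left(-ct\sqrt{\frac{\ln(m_0+t)}{m_0+t}}\right).$$

**Proof:** The conditional expectations of $P_E$ given $E\in\mathcal A$ and given $E\notin\mathcal A$ commute with the group and have trace $m$. They therefore coincide, and $\chi_m=0$. By Theorem 5.1,
$$p_m-p_{m-1}\ge2\gamma\,p_m(1-p_m)\quad\text{for }m\le\min\{n,m_0+t\},\qquad \gamma=c\sqrt{\frac{\ln(m_0+t)}{m_0+t}}.$$
In this range $p_{m-1}\le(1-\gamma)p_m$ if $m<m_0$, and $1-p_{m-1}\ge(1+\gamma)(1-p_m)$ if $m>m_0$. Iterating $t$ times proves the theorem. $\square$

**Corollary 6.2** *Let $K\subset\mathbb R^n$ be a convex body with enough symmetries, $\beta>0$ and $N\ge1$. For a subspace $F$, consider any one of the properties*
$$K\cap F^\perp\subset\beta B_2^n,\qquad N(P_FK,\beta B_2^n)>N,\qquad P_FK\not\supset\beta P_FB_2^n,$$
*and assume that it holds for $F=\mathbb R^n$ and fails for $F=\{0\}$. Then there is $k_0$ such that the following holds for all integers $t\ge1$ and a random $k$-dimensional $F$. If $k\ge k_0+t$, the property fails with probability at most $\exp(-ct\sqrt{\ln n/n})$. If $k<k_0-t$, it holds with at most this probability.*

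**Proof:** Each property is increasing in $F$ and is invariant under the symmetries of $K$. Apply Theorem 6.1, noting that only $m_0+t\le2n$ is relevant. $\square$

We finish by showing that the width $\sqrt{n/\ln n}$ is attained for diameters of sections.

**Theorem 6.3** *For every sufficiently large even $n$ there are a centrally symmetric convex body $K\subset\mathbb R^n$ with enough symmetries and a number $\beta>0$ such that, for a random $m$-dimensional subspace $E$,*
$$\tfrac1{21}\le\mathbb P\big(K\cap E\not\subset\beta B_2^n\big)\le\tfrac23$$
*holds for at least $c\sqrt{n/\ln n}$ values of $m$.*

**Proof:** Let $K$ be the convex hull of
$$S=\{x\in S^{n-1}:\ \max_ix_i^2\ge1/2\}.$$
Then $K\cap S^{n-1}=S$. As $\beta\uparrow1$, the probability in question decreases to $p_m=\mathbb P(Z\ge1)$, where $Z$ is the number of indices $i$ with $|P_Ee_i|^2\ge1/2$. So it is enough to find $c\sqrt{n/\ln n}$ values of $m$ with $1/21\le p_m\le1/2$.

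Let $\pi_m=\mathbb P(|P_Ee_1|^2\ge1/2)$. We may regard $E$ as fixed and $(e_i)$ as a random orthonormal basis. The spherical Radon transform has norm $1/(n-1)$ on functions of mean zero in $L_2(S^{n-1})$. Hence two distinct summands of $Z$ have covariance at most $\pi_m/(n-1)$, and $\operatorname{Var}Z\le2n\pi_m$. The first and second moment bounds give
$$\frac{n\pi_m}{n\pi_m+2}\le p_m\le n\pi_m.$$
It remains to count the values of $m$ with $1/10\le n\pi_m\le1/2$.

Let $b_j$ be the weights of the binomial distribution with parameters $n/2-1$ and $1/2$, and let $Q_j=\sum_{i\le j}b_i$. Since $|P_Ee_1|^2$ has a beta distribution, $\pi_{2j+2}=Q_j$. Let $j_0$ be the first index with $Q_{j_0}\ge1/(10n)$. Hoeffding's inequality gives $j_0\ge n/4-C\sqrt{n\ln n}$. Thus
$$\frac{b_{i-1}}{b_i}=\frac{i}{n/2-i}\ge1-C\sqrt{\frac{\ln n}{n}}\qquad\text{for }j_0-\sqrt n\le i<n/2.$$
For $j_0\le j<n/2$ it follows that $Q_j\ge c\,b_j\sqrt{n/\ln n}$, and so $Q_j/Q_{j-1}\le1+C\sqrt{\ln n/n}$. Consequently $nQ_j$ stays in $[1/10,1/2]$ for at least $c\sqrt{n/\ln n}$ indices. $\square$
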